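# EXACT COUNTING OF JUMPS OF KNOWN MAGNITUDES BELOW THE LOCALIZATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Asano and Li [1] gave no consistency result for jump regression functions whose jumps are unknown in both number and position. We treat the type in which the successive magnitudes are known. The errors are Gaussian with known variance $\sigma^2$, and the continuous part is an unknown member of a known Hölder class of order $\beta\le1$. The jumps are positive and of order $\Delta$, and they lie at least $m$ observations apart in the middle half of the design. Let $n^{-\gamma}\le\Delta\to0$ with $\gamma<\beta/(2\beta+1)$, and put $\rho=m\Delta^2/\sigma^2$.

With unknown magnitudes, exact counting requires $\rho$ to be at least of order $\log(n/m)$. We prove that with known magnitudes $\rho\ge C(\log n)^{-2}$ is enough, although the jumps cannot be located to within their spacing when $\rho\to0$. For equal magnitudes the order $(\log n)^{-2}$ is also necessary. For almost every nondegenerate i.i.d. sequence of magnitudes, $\rho\ge n^{-c}$ is enough for some $c>0$.

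## 1. Introduction

Qiu, Asano and Li [1], following Qiu [2], studied regression functions that are the sum of a continuous function and a step function. They distinguished eight types, according to what is known about the number, positions and magnitudes of the jumps. For types (VII) and (VIII), where neither the number nor the positions are known, they proposed an estimate without analysing it. This paper concerns type (VII). We take this to mean that the list of successive magnitudes is given, but not how many of them occur.

We observe, with $n\ge8$,

$$y_i=g(i/n)+d_{S(i)}+\varepsilon_i,\qquad S(i)=\#\{j\le p:\tau_j\le i\},\qquad i=1,\dots,n, \tag{1}$$

where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ and:

(i) $|g(s)-g(t)|\le L|s-t|^\beta$ on $[0,1]$, with $0<\beta\le1$;

(ii) $p\ge0$, and the $\tau_j$ are integers in $(n/4,3n/4]$ with $\tau_{j+1}-\tau_j\ge m$, where $m$ is a positive integer;

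(iii) $d_0=0$ and $\Delta\le d_j-d_{j-1}\le K\Delta$ for all $j\ge1$, where $0<\Delta\le\min(\sigma,L)$.

The sequence $(d_j)$ and the numbers $\sigma,L,\beta,m$ are known. The function $g$, the number $p$ and the positions $\tau_j$ are unknown. Let $\mathcal R=\inf_{\hat p}\sup P(\hat p\ne p)$, the supremum being over (i) and (ii). Put

$$\rho=\frac{m\Delta^2}{\sigma^2},\qquad h=\Big(\frac\Delta L\Big)^{1/\beta},\qquad A=\frac{nh\Delta^2}{\sigma^2},\qquad Q=\frac{A}{\log(e/h)}.$$

Thus $\rho$ is the signal-to-noise ratio of one jump between its neighbours, and $h$ is the distance over which $g$ can move by $\Delta$. The total rise of the curve does not determine $p$, because $g$ can account for as much of it as $L/\Delta$ jumps. For asymptotic statements we assume:

(iv) $\sigma,L,\beta,K$ are fixed, $n\to\infty$, $\Delta\to0$, and $\Delta\ge n^{-\gamma}$ for a fixed $\gamma<\beta/(2\beta+1)$.

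Later work has counted jumps by finding them. See Xia and Qiu [3] and Wu and Zhou [4] for piecewise smooth curves. For step functions, Frick, Munk and Sieling [5], Wang, Yu and Rinaldo [6] and Verzelen et al. [7] determined what this requires: a logarithmically growing signal-to-noise ratio. Second-order statistics give estimates of the sum of squared jumps [8], or of a step size hidden by noise [9], but not an exact count.

For equal magnitudes one can also reduce the data modulo $\Delta$. This idea underlies Kendall's quantogram [10], the analysis of levels in [11], and the denoising of modulo samples [12]. For a mean $Y$ of at most $m$ observations, however, the noise multiplies the expectation of $e^{2\pi\mathrm iY/\Delta}$ by at most $e^{-2\pi^2/\rho}$. This device therefore stops at $\rho$ of order $1/\log n$. We know of no earlier determination of the threshold for type (VII).

In Section 2 we construct an estimate that follows $g$ without locating any jump. Its error probability is $O(h)$ as soon as $Q\ge Ce^{C/\sqrt\rho}$. In Section 3 we show that, for equal magnitudes and small $h$, every estimate has worst-case error probability at least $1/4$ when $Q\le ce^{c/\sqrt\rho}$. Under (i)–(iv), the threshold for equal magnitudes is therefore

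$$\rho\asymp(\log n)^{-2}.$$

In Section 4 we show that almost every nondegenerate i.i.d. list of magnitudes allows exact counting with $\rho$ a negative power of $n$. Section 5 collects the consequences.

Several tools are borrowed. Hermite estimates of approximating polynomials, and lower bounds by matching moments, come from Lepski, Nemirovski and Spokoiny [13] and Cai and Low [14]. The lattice distributions of Section 3 are those of dithered quantization [15]. The median of means and the recursive correction of a phase are standard.

In all proofs we divide the data by $\Delta$, which leaves $\rho,h,A,Q$ unchanged. Then $\Delta=1$, $\sigma\ge1$, and (i) reads $|g(s)-g(t)|\le(|s-t|/h)^\beta$.

## 2. The (VII) Jump Regression Functions and the Tracking Estimate

Suppose that $g$ is known at some point to within $1/8$. Just to the right of that point, subtract the old estimate from the regression function. The signed distance of the result from the nearest level $d_j$ is the correction that we need. This is a nonlinear function of one value of the regression function, and the next lemma estimates such functions.

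Let $\mathcal B_\Lambda$ be the space of bounded continuous real functions with Fourier transform supported in $[-\Lambda,\Lambda]$, with the supremum norm. By Bernstein's inequality, differentiation $\partial$ has norm at most $\Lambda$ on $\mathcal B_\Lambda$. The operator $e^{w\partial}$ is translation by $w$, and $e^{v\partial^2/2}$ is convolution with $N(0,v)$.

**LEMMA 1.** *Fix $a,\Lambda\ge1$ and $0<\eta<1$. There is a constant $C$ with the following property. Let $\kappa\ge1$, let $J$ be the integer with $\sqrt\kappa\le2^J<2\sqrt\kappa$, and let $F\in\mathcal B_\Lambda$ with $\|F\|\le1$. Then there is a statistic $T$ of independent $Y_t\sim N(x_t,\kappa)$, $1\le t\le2^J$, such that*

$$|ET-F(x_1)|\le\eta,\qquad ET^2\le e^{C\sqrt\kappa}$$

*whenever $|x_{t+1}-x_t|\le a$ for all $t$.*

PROOF. Let $\bar Y_j$ be the mean of the first $2^j$ variables, and put $W_j=\bar Y_j-\bar Y_{j+1}$ for $0\le j<J$. The variables $W_0,\dots,W_{J-1},\bar Y_J$ are independent. The variance of $W_j$ is $v_j=\kappa2^{-j-1}$, its mean satisfies $|w_j|\le a2^j$, and

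$$x_1=E\bar Y_J+\sum_{j<J}w_j .$$

Let $H_{j,r}(u)=E(u+\mathrm i\sqrt{v_j}Z)^r$ with $Z$ standard normal. This real polynomial satisfies $EH_{j,r}(W_j)=w_j^r$. For an independent copy $Z'$ we have $E|Z'+\mathrm iZ|^{2r}=2^rr!$. The inequalities of Jensen and Minkowski therefore give

$$\{EH_{j,r}(W_j)^2\}^{1/2}\le\big(|w_j|+\sqrt{2v_jr}\big)^r. \tag{2}$$

Take an integer $q\ge e^2a\Lambda$, put $q_j=q2^j$, and define

$$P_j=\sum_{r<q_j}H_{j,r}(W_j)\frac{\partial^r}{r!},\qquad T=\Big(P_0\cdots P_{J-1}\,e^{-\kappa2^{-J}\partial^2/2}F\Big)(\bar Y_J).$$

By independence, $ET=(EP_0\cdots EP_{J-1}F)(E\bar Y_J)$. Taylor's formula gives

$$\|EP_j-e^{w_j\partial}\|\le(\Lambda|w_j|)^{q_j}/q_j!\le e^{-q_j}.$$

Translations are isometries, so the bias is at most $\prod_{j\ge0}(1+e^{-q2^j})-1$. We fix $q$ so large that this is at most $\eta$.

For $r<q_j$ we have $\Lambda(|w_j|+\sqrt{2v_jr})\le C2^J$. Apply (2) and the inequality $\sum_{r<q_j}x^r/r!\le t^{q_j}e^{x/t}$, valid for $x\ge0$ and $t\ge1$, with $t=2^{J-j}$. This yields

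$$\{E\|P_j\|^2\}^{1/2}\le\exp\{C2^j(1+J-j)\}.$$

The exponents sum to $O(2^J)$. The remaining operator in $T$ has norm at most $e^{\Lambda^2\sqrt\kappa/2}$. Independence now gives the bound on $ET^2$. ∎

We now build the estimate, with $\eta=1/100$.

Since the levels are at least $1$ apart, there is a $1$-Lipschitz function $F_0$ with $|F_0|\le1/4$ and

$$F_0(d_j+\theta)=\theta\qquad(j\ge0,\ |\theta|\le1/4). \tag{3}$$

Convolve $F_0$ with the density proportional to $\{\sin(\Lambda x/4)/x\}^4$. For a large absolute $\Lambda$, this gives $F\in\mathcal B_\Lambda$ with $\|F\|\le1/4$ and $\|F-F_0\|\le\eta$.

Divide the data into blocks of

$$\ell=\max\{1,\lfloor\eta\min(m,\sigma^2)\rfloor\}$$

observations. The block means are independent, $Y_t\sim N(x_t,\kappa)$, where

$$1\le\kappa=\sigma^2/\ell\le200(1+1/\rho). \tag{4}$$

Let $T$ be the statistic of Lemma 1 for this $F$ and $a=K+1$. Put $u=\lceil e^{C_1\sqrt\kappa}\rceil$, with $C_1$ so large that $u\ge\max(100,2^J)$ and $2^{J+1}e^{C\sqrt\kappa}/u\le\eta^2/4$.

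A *group* consists of $2u$ consecutive blocks, and a *window* consists of

$$v=\lfloor\eta^{1/\beta}nh/(2u\ell)\rfloor$$

consecutive groups. Assume for now that $v\ge1$. The length $M=2uv\ell$ of a window then lies between $\eta^{1/\beta}nh/2$ and $\eta^{1/\beta}nh\le n/100$. Hence there are $N=\lfloor n/M\rfloor\le C/h$ complete windows. The first precedes all jumps and the last follows them all.

Write $g_k=g(kM/n)$. On the $k$-th window $|g-g_k|\le\eta$, and also $|g_{k-1}-g_k|\le\eta$. The *tracking estimate* is defined in three steps.

1. Let $\hat g_1$ be the mean of the data in the first window.
2. For $k=2,\dots,N$, subtract $\hat g_{k-1}$ from the block means of window $k$. In each group, compute $T$ starting from each of the first $u$ blocks, and average these $u$ values. Let $\hat g_k$ be $\hat g_{k-1}$ plus a median of the $v$ group averages.
3. With $\bar y$ the mean of the data in window $N$, choose $\hat p\in\{0,\dots,n\}$ so that $d_{\hat p}$ is nearest to $\bar y-\hat g_N$.

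Since $\ell\le\min(m,nh)$, we have $|x_{t+1}-x_t|\le K+1$, so Lemma 1 applies. Call a block *mixed* if $S$ is not constant on it. If $\ell=1$, no block is mixed. Otherwise $m\ge100\ell$, and at most $\eta u+1\le2\eta u$ of any $u$ consecutive blocks are mixed.

Condition on the first $k-1$ windows and suppose that $|\hat g_{k-1}-g_{k-1}|\le1/8$. Put $\theta=g_k-\hat g_{k-1}$. If $T$ starts at an unmixed block, then (3) and Lemma 1 give $|ET-\theta|\le3\eta$. At a mixed block, $|ET-\theta|\le1$. Each group average therefore has bias at most $5\eta$.

Values of $T$ that start at least $2^J$ blocks apart are independent, so each group average has variance at most $\eta^2/4$. It is thus within $6\eta$ of $\theta$ with probability at least $3/4$. The groups are independent, and Hoeffding's inequality gives

$$P(|\hat g_k-g_k|>1/8)\le e^{-v/8}.$$

The noise in $\hat g_1$ and in $\bar y$ is at most $1/10$ in absolute value, except with probability $4e^{-M/(200\sigma^2)}\le4e^{-cA}$. If none of these failures occurs, then $|\hat g_k-g_k|\le1/8$ for all $k$, and $|\bar y-\hat g_N-d_p|<1/2$. Hence $\hat p=p$.

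Finally, $nh/\ell=A\kappa$, so (4) gives $v\ge C^{-1}Ae^{-C/\sqrt\rho}$. If instead $v=0$, then $Ae^{-C/\sqrt\rho}\le C$, and any estimate satisfies the bound below after $C$ is enlarged. We have proved the following.

**THEOREM 1.** *Under (i)–(iii) there is a constant $C=C(\beta,K)$ such that the tracking estimate satisfies*

$$\sup P(\hat p\ne p)\le\frac Ch\exp\Big\{-\frac AC\,e^{-C/\sqrt\rho}\Big\}.$$

*In particular, $\mathcal R\le Ch$ whenever $Q\ge2Ce^{C/\sqrt\rho}$.*

REMARK 1. The true spacing need not be known. The classes are nested in $m$, so one may use the smallest $m$ that satisfies the last condition.

REMARK 2. The proof also applies if $S$ moves both up and down by one step among the indices $0,1,2,\dots$, at positions satisfying (ii). It then recovers the net count $S(n)$.

## 3. The Lower Bound for Equal Magnitudes

In this section $d_j=j$. We construct a random staircase whose noisy observations are almost unaffected by a translation of the lattice of levels. The function $g$ can then absorb a whole jump unnoticed.

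Let $\mu$ be a finitely supported signed measure on a Euclidean space. Put $\Phi=N(0,\sigma^2I)$ and

$$\tilde\mu=\mu*\Phi,\qquad M_r(\mu)=\int x^{\otimes r}d\mu,\qquad[\mu]_r=\frac{|M_r(\mu)|}{\sigma^r\sqrt{r!}},$$

where $|\cdot|$ is the Euclidean norm. Write $\|\cdot\|$ for the $L^1$ norm of a density. Then

$$\|\tilde\mu\|^2\le\int\Big(\frac{d\tilde\mu}{d\Phi}\Big)^2d\Phi=\iint e^{\langle x,x'\rangle/\sigma^2}d\mu(x)\,d\mu(x')=\sum_{r\ge0}[\mu]_r^2. \tag{5}$$

Call $\mu$ *$\alpha$-small* if it has total mass one and $[\mu]_r\le\alpha^r$ for all $r\ge1$. Expanding the tensor power gives

$$[\mu*\nu]_r\le\sum_{i=0}^r\binom ri^{1/2}[\mu]_i[\nu]_{r-i}. \tag{6}$$

Hence the convolution, or the product, of an $\alpha$-small and an $\alpha'$-small measure is $(\alpha+\alpha')$-small.

Let $k$ be a positive multiple of $8$. A *cell* consists of $km$ consecutive design points, numbered $1,\dots,km$. Its *slots* are the points $m,2m,\dots,km$.

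For an integer $0\le z\le k$, put jumps at a uniformly chosen set of $z$ slots, and let $X_i$ be the number of them up to point $i$. Let $\mu_z$ be the law of

$$\big(X_i-zi/(km)\big)_{i\le km}.$$

For other $z$, define $\mu_z$ by Lagrange interpolation through $\mu_0,\dots,\mu_k$. For real $z$ it is a signed measure of total mass one.

Let $s=k/4$. Take a sum of $s-1$ independent uniform variables on $[-1/2,1/2]$ and round it to the nearest point of $\theta+\mathbb Z$. Denote the resulting law by $\pi_\theta$.

**LEMMA 2.** *There is an absolute constant $C_0$ such that the following hold with $\alpha=C_0k\sqrt\rho$.*

*(a) $M_r(\mu_z)$ is a polynomial in $z$ of degree at most $r$. For $z,z'\in[0,k]$, the measure $\mu_z$ is $\alpha$-small and $[\mu_z-\mu_{z'}]_r\le\alpha^r|z-z'|/k$. For integer $z\in[0,k]$, also $\int|x|^2d\mu_z\le\alpha^2\sigma^2$.*

*(b) $\pi_\theta$ is supported in $[-k/8,k/8]$, and its moments of order less than $s$ do not depend on $\theta$. If $U\sim\pi_\theta$, or $U$ is a constant in $[-1,1]$, then $E[\delta_{U\mathbf v}]_r\le\alpha^r$ for every vector $\mathbf v$ with $|\mathbf v|^2\le2km$.*

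PROOF. (a) For integer $z$, the variable $X_i$ is hypergeometric, with mean within $1$ of $zi/(km)$. Hoeffding's inequality for sampling without replacement [16] gives $P(|X_i-EX_i|>t)\le2e^{-2t^2/k}$. Each coordinate thus has $L^r$ norm at most $C\sqrt{kr}$. By Minkowski's inequality,

$$\int|x|^rd\mu_z\le(Ck\sqrt{mr})^r,\qquad\text{and so}\qquad[\mu_z]_r\le(C'k\sqrt\rho)^r.$$

The probability that $j$ given slots are all chosen is a polynomial of degree $j$ in $z$. Hence, after interpolation, $M_r(\mu_z)$ has degree at most $r'=\min(r,k)$.

For $r\ge1$, interpolate this polynomial at $0,b,\dots,r'b$, where $b=\lfloor k/r'\rfloor\ge k/(2r')$. On the complex disc $|z|\le2k$, the moduli of the Lagrange basis polynomials sum to at most

$$(6k/b)^{r'}/r'!\le(12e)^r.$$

This extends the moment bound to the disc. Cauchy's estimate on discs of radius $k$ gives the bound for differences.

(b) We have $\pi_\theta\{u\}=\omega(u)$ for $u\in\theta+\mathbb Z$, where $\omega$ is the density of a sum of $s$ uniform variables. It is continuous and supported in $[-s/2,s/2]$. Its Fourier transform vanishes to order $s$ at the nonzero multiples of $2\pi$. So, for $r<s$, the periodic function $\theta\mapsto\sum_{u\in\theta+\mathbb Z}u^r\omega(u)$ has no nonconstant Fourier term. The last assertion follows from $E|U|^r\le(C\sqrt{kr})^r$. ∎

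Now consider a *segment* of $B$ consecutive cells. Let $g$ start at $\theta$ and fall linearly by $\zeta\in[0,k/4]$ in each cell. Fix

$$U_0\in(\theta+\mathbb Z)\cap[-1,1],\qquad U_B\in(\theta-B\zeta+\mathbb Z)\cap[-1,1],$$

and draw independent $U_j\sim\pi_{\theta-j\zeta}$ for $0<j<B$. Given these, put

$$Z_j=k/2+U_j-U_{j-1}+\zeta$$

jumps at random slots of cell $j$, independently across cells. Each $Z_j$ is an integer in $[0,k]$.

Subtract from the data a reference line that rises by $k/2$ per cell and starts $U_0$ below the regression function. The mean vector in cell $j$ is then the linear interpolation between $U_{j-1}$ and $U_j$, plus a vector with law $\mu_{Z_j}$. Let $P$ be the law of these data. Let $P_0$ be the special case $\theta=\zeta=U_0=U_B=0$.

**LEMMA 3.** *There is an absolute constant $c_0>0$ such that $\|P-P_0\|\le1/2$ whenever*

$$k\sqrt\rho\le c_0,\qquad B\le e^k,\qquad0\le\zeta\le k/(4\sqrt B).$$

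PROOF. Choose $c_0$ so that $3\alpha\le e^{-8}$.

*Step 1: removing $\zeta$ from the numbers of jumps.* Let $z\in[0,k]$ be an integer with $z'=z-\zeta\ge0$. Translate both $\mu_z$ and $\mu_{z'}$ by minus the mean of $\mu_z$. This is convolution with an $\alpha$-small point mass. By (6), the translated difference has $[\cdot]_r\le(2\alpha)^r\zeta/k$, and its total mass is zero.

By Jensen's inequality, the translated $\tilde\mu_z$ has density at least $e^{-\alpha^2/2}$ with respect to $\Phi$. Therefore (5) gives

$$\int\Big(\frac{d\tilde\mu_{z'}}{d\tilde\mu_z}-1\Big)^2d\tilde\mu_z\le e^{\alpha^2/2}\frac{\zeta^2}{k^2}\sum_{r\ge1}(2\alpha)^{2r}\le\frac{\alpha^2}B.$$

Second moments of density ratios multiply under products, also for signed measures. For at most $B$ such pairs we get

$$\Big\|\bigotimes_j\tilde\mu_{z_j'}-\bigotimes_j\tilde\mu_{z_j}\Big\|\le(e^{\alpha^2}-1)^{1/2}\le2\alpha. \tag{7}$$

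For $|u|,|u'|\le k/8$, let $\Gamma(u,u')$ be $\tilde\mu_{k/2+u'-u}$ translated by the linear interpolation between $u$ and $u'$. For laws $\nu_0,\dots,\nu_B$ on $[-k/8,k/8]$, define the signed measure

$$P[\nu]=\int\bigotimes_{j=1}^B\Gamma(u_{j-1},u_j)\,\prod_{j=0}^B\nu_j(du_j).$$

Let $\nu_j$ and $\nu_j^0$ be the laws of $U_j$ in the constructions of $P$ and $P_0$. Then $P_0=P[\nu^0]$, and (7) gives $\|P-P[\nu]\|\le2\alpha$.

*Step 2: moving the lattices one at a time.* Replace $\nu_j$ by $\nu_j^0$ in the order $j=0,\dots,B$. At the $j$-th replacement, fix all $u_i$ with $i\ne j$.

The cells before cell $j$ have integer end values, so they contribute a probability measure. By (7), the cells after cell $j+1$ contribute a signed measure of norm at most $2$. Neither factor depends on $u=u_j$.

Up to a translation independent of $u$, cells $j$ and $j+1$ contribute $\tilde\lambda_u$, where

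$$\lambda_u=\big(\mu_{k/2+u-u_{j-1}}\otimes\mu_{k/2+u_{j+1}-u}\big)*\delta_{u\mathbf v}.$$

Here $\mathbf v$ is the triangular vector of height one, so $|\mathbf v|^2\le2km$. For $j=0$ or $j=B$, only one of the two cells is present.

By Lemma 2 and (6), both $\int\lambda_u\,\nu_j(du)$ and $\int\lambda_u\,\nu_j^0(du)$ are $3\alpha$-small. Moreover, $M_r(\lambda_u)$ is a polynomial in $u$ of degree at most $r$. For $0<j<B$, the two mixtures therefore have the same moments of every order less than $s$. By (5), the replacement changes the whole measure by at most

$$2\Big\{\sum_{r\ge s}4(3\alpha)^{2r}\Big\}^{1/2}\le5(3\alpha)^s.$$

For $j=0$ and $j=B$, the same bound holds with $1$ in place of $s$. Altogether,

$$\|P-P_0\|\le2\alpha+30\alpha+5e^k(3\alpha)^{k/4}<1/2.\qquad∎$$

**THEOREM 2.** *Assume (i)–(iii) with $d_j=j\Delta$. There is a constant $c=c(\beta)>0$ such that the following hold when $h\le c$.*

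*(a) If $Q\le ce^{c/\sqrt\rho}$, then $\mathcal R\ge1/4$.*

*(b) If $\rho\le c(\log n)^{-2}$ and $m\le cn/\log n$, then every estimate satisfies*

$$\sup P\Big(|\hat p-p|\ge c\min\big\{\sqrt{n/m},\,L/\Delta\big\}\Big)\ge1/4.$$

PROOF. (a) Suppose first that $Q\le1/2$. This case is the usual lower bound for a signal at an unknown position. Compare $g=0$, $p=0$ with one jump at $\tau$ and

$$g(t)=-\min\{1,(t-(\tau-1)/n)_+/h\}.$$

If $nh\le1$, the two mean vectors coincide. Otherwise the second has squared norm at most $nh$, and there are at least $1/(8h)$ admissible $\tau$ with disjoint supports. The uniform mixture over them has chi-squared divergence at most $8he^A\le8\sqrt{eh}$ from pure noise. For small $c$ this gives $\mathcal R\ge1/4$.

Suppose next that $Q>1/2$. For small $c$, the hypothesis forces $\sqrt\rho\le c$. Let $k$ be the largest multiple of $8$ not exceeding $c_0/\sqrt\rho$. Then $k\ge c_0/(2\sqrt\rho)$. Since $\sigma^2=nh/A\le2nh$, we also have $km\le c_0\sqrt\rho\,\sigma^2\le nh$.

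Form a window of $B_*=\lceil nh/(km)\rceil$ cells. Its length lies in $[nh,2nh]$, and $B_*\le2A/(k\rho)\le CAk$. It can be cut into $D$ segments of at most $e^k$ cells each, where

$$D\le1+CAe^{-k/2}\le1+Cc\log(e/h). \tag{8}$$

The window has two states, and $g$ is an integer at its left end.

- In state $0$, the function $g$ is constant and each segment has law $P_0$.
- In state $1$, the function $g$ falls linearly by $1$, so $\zeta=1/B_*$. At an inner boundary between segments, $U$ is the change of $g$ since the start of the window. At both ends of the window, $U=0$.

The regression function rises by $B_*k/2$ in either state, and the reference line is the same. The number of jumps is $B_*k/2$ plus the state.

In each state the segments are independent. By Lemma 3, the two laws of a segment have a common part of mass at least $3/4$. The two laws of the window thus have a common part of mass at least $(3/4)^D$. By (8), this is at least $h^{\beta/2}$ when $c$ is small.

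Place $W=\lfloor h^{-\beta}/40\rfloor$ windows with left ends

$$\lceil n/4\rceil+j\lceil10nh^\beta\rceil,\qquad0\le j<W.$$

Start with $g=0$. Outside the windows, keep $g$ constant and put no jumps. Condition (ii) holds.

To check (i), consider an interval of length $t\le1$. If it meets at most one window, $g$ varies on it by at most $\min(1,t/h)\le(t/h)^\beta$. If it meets $j\ge2$ windows, then $t\ge8(j-1)h^\beta$, and $g$ varies by at most $j\le th^{-\beta}\le(t/h)^\beta$.

Choose the states by independent fair coins. The data in different windows are independent, and their law in a window depends only on its own state. We may generate them by first marking each window with probability $h^{\beta/2}$, independently of the states, and drawing the marked windows from the normalized common part.

For small $c$, some window is marked with probability $1-(1-h^{\beta/2})^W\ge1/2$. Given the data, the marks and all other states, the state of the first marked window is still a fair coin. It changes $p$ by one. Hence $\mathcal R\ge1/4$.

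(b) Take $k=8\lceil\log n\rceil$ and one segment of $B=\lfloor n/(3km)\rfloor$ cells, with left end $\lceil n/4\rceil$. Its length lies in $[n/6,n/3]$. Let $\theta=U_0=U_B=0$, and keep the regression function constant outside the segment. Compare $\zeta=0$ with $\zeta=J/B$, where

$$J=\big\lfloor\min\{k\sqrt B/4,\;L/6\}\big\rfloor\ge1.$$

Both choices satisfy (i) and (ii), and Lemma 3 applies. The numbers of jumps are $Bk/2$ and $Bk/2+J$. Under one of the two laws, any estimate therefore errs by at least $J/2$ with probability at least $3/8$. Since $k\sqrt B\ge\sqrt{n/m}$, the assertion follows. ∎

REMARK 3. If the magnitudes are unknown, exact counting requires $\rho$ to be at least of order $\log(n/m)$ as $n/m\to\infty$, even when $g=0$. Take $W\asymp n/m$ jumps of size $2\Delta$, at distance $3m$. Split one of them, chosen at random, into two jumps of size $\Delta$ at distance $m$. The chi-squared divergence is $(e^\rho-1)/W$. This is the familiar argument behind the bounds in [5, 6].

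REMARK 4. Moving a single jump of size at most $K\Delta$ by $m$ places gives Kullback–Leibler divergence at most $K^2\rho/2$. So when $\rho\to0$, the positions cannot be estimated uniformly with error less than $m/2$, even if $g$, $p$ and the magnitudes are known.

## 4. Estimation with Irregular Magnitudes

Equal magnitudes are the least favourable case, up to constants, by Theorems 1 and 2. An irregular list leaves a pattern in the squared increments of the curve. This pattern survives smoothing over many levels, so it can be used to follow $g$ at a much smaller $\rho$.

Under (iv), put $\epsilon=1-\gamma(2+1/\beta)>0$. Then $A\ge cn^\epsilon$.

**THEOREM 3.** *Assume (i)–(iv). Let $d_j-d_{j-1}=\Delta a_j$, where the $a_j$ are drawn independently from a fixed nondegenerate law on $[1,K]$ and are then made known. Put $c_*=\epsilon/(120+60/\beta)$. For almost every sequence $(a_j)$, we have $\mathcal R=O(n^{-2})$ whenever $\rho\ge n^{-c_*}$.*

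Let $b=\lceil n^{c_*}\rceil$, and let $\varphi_v$ be the $N(0,v)$ density. For an interval $I$ of indices, define

$$H(x)=-\sum_{i\ge1}a_i^2\,\varphi_{2b^2}'(x-d_{i-1}),\qquad\Psi_I(\theta)=\sum_{j\in I}a_j^2H(d_{j-1}+\theta).$$

**LEMMA 4.** *There is a constant $c>0$ such that, almost surely for all large $n$,*

$$\operatorname{sign}(\theta)\,\Psi_I(\theta)\ge c|I|b^{-25}$$

*for all intervals $I\subset\{1,\dots,n\}$ with $|I|\ge b^{30}$ and all $\theta$ with $b^{-13}/2\le|\theta|\le3b^{-13}$.*

PROOF. At most $2r$ pairs with $j\in I$ and $i\notin I$ have $|i-j|=r$. Each contributes at most $Cb^{-2}e^{-cr^2/b^2}$ in absolute value. Thus $\Psi_I=\psi+O(1)$, where

$$\psi(\theta)=-\sum_{i,j\in I}a_i^2a_j^2\,\varphi'_{2b^2}(d_{j-1}-d_{i-1}+\theta).$$

Antisymmetry gives $\psi(0)=0$, and the separation of the levels gives $|\psi''|\le C|I|$. Also

$$\psi'(0)=\int G'(x)^2dx,\qquad G(x)=\sum_{j\in I}a_j^2\varphi_{b^2}(x-d_{j-1}).$$

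By Taylor's formula, it is enough to show that $\psi'(0)\ge c|I|b^{-12}$.

Cut the positive integers into runs of $q=b^4$ indices, and arrange consecutive runs in disjoint pairs. For a run $D=\{i+1,\dots,i+q\}\subset I$, the integral of $G$ over $[d_i,d_{i+q}]$ is $\sum_Da_j^2+O(b)$. Its mean value there is $r_D+O(b^{-3})$, where

$$r_D=\sum_Da_j^2\Big/\sum_Da_j.$$

Put $\mu=Ea_1^2/Ea_1$. The variable $a_1^2-\mu a_1$ has mean zero and positive variance, so $\sqrt q\,(r_D-\mu)$ has a nondegenerate normal limit. For some $c_1>0$ and all large $n$, the two ratios of a pair therefore differ by at least $c_1b^{-2}$ with probability at least $1/2$.

The pairs are independent. Apply Hoeffding's inequality, a union bound over $I$, and the Borel–Cantelli lemma. Almost surely for large $n$, every $I$ in question contains at least $|I|/(16q)$ pairs with such a difference.

On the range of levels of each such pair, $G$ oscillates by at least $c_1b^{-2}/2$, over a length at most $2Kq$. By the Cauchy–Schwarz inequality, this range contributes at least $cb^{-8}$ to $\int G'^2$. Summing over the pairs proves the lemma. ∎

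PROOF OF THEOREM 3. Use blocks of length $\ell=\max\{1,\lfloor\sigma^2/(10b)\rfloor\}$. Their means have variance $\kappa\le20b$, and either $\ell=1$ or $m\ge10\ell$.

Use windows of $N=b^{114}$ blocks. For large $n$,

$$N\ell/(nh)\le N/A\le b^{-55/\beta}.$$

So the windows have length $o(n)$, and $g$ varies by at most $b^{-55}$ on each of them.

Define $\tilde H$ like $H$, with variance $2b^2-\kappa$ in place of $2b^2$. Then $H=\tilde H*\varphi_\kappa$. Both functions and their first two derivatives are bounded by a constant. Put

$$V(y,y')=\{(y'-y)^2-2\kappa\}\tilde H(y)+2\kappa(y'-y)\tilde H'(y)+\kappa^2\tilde H''(y).$$

For independent $Y\sim N(x,\kappa)$ and $Y'\sim N(x',\kappa)$, Gaussian integration by parts gives

$$EV(Y,Y')=(x'-x)^2H(x)=:\phi(x,x').$$

As in Section 2, let $g_k$ be the value of $g$ at the end of window $k$, and let $\hat g_1$ be the mean of the first window. We construct $\hat g_k$ recursively so that

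$$|\hat g_k-g_k|\le2b^{-13}, \tag{9}$$

with failure probability $O(n^{-3})$ at each step. For $k=1$ this is a Gaussian tail bound.

Condition on the first $k-1$ windows and assume (9) for $k-1$. Put $\theta=g_k-\hat g_{k-1}$, so that $|\theta|\le3b^{-13}$. Let $Y_1,\dots,Y_N$ be the block means of window $k$ minus $\hat g_{k-1}$. Let $I$ be the set of indices of the jumps in this window. Define

$$X=\begin{cases}\sum_{t\le N-2}V(Y_t,Y_{t+1}),&\ell=1,\\[2pt]\sum_{t\le N-2}\{V(Y_t,Y_{t+2})-V(Y_t,Y_{t+1})\},&\ell>1.\end{cases}$$

Suppose for a moment that $g$ is constant on the window. Then a jump from $x$ to $x'$, away from the ends of the window, contributes exactly $\phi(x,x')$ to $EX$. This is clear for $\ell=1$. For $\ell>1$ the jump is isolated. If the block containing it has mean $x^*$, its contribution at lag $r\in\{1,2\}$ is

$$\phi(x,x^*)+\phi(x^*,x')+(r-1)\phi(x,x'),$$

and the terms with $x^*$ cancel between the two lags.

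The function $\phi$ is bounded and Lipschitz where $|x'-x|$ is bounded. Allowing for the variation of $g$, we obtain

$$EX=\Psi_I(\theta)+O(1+Nb^{-55})=\Psi_I(\theta)+O(b^{59}).$$

Also cut the window into $b^{86}$ stretches of $b^{28}$ blocks. With probability $1-O(n^{-3})$, the following hold together:

- $X=\Psi_I(\theta)+O(b^{59}\sqrt{\log n})$;
- $|I|-O(b)\le Y_N-Y_1\le K|I|+O(b)$;
- the noise in every stretch mean is $O(b^{-27/2}\sqrt{\log n})=o(b^{-13})$.

The last two are Gaussian tail bounds. For the first, the terms of $X$ are $2$-dependent and have sub-exponential norm $O(b^2)$. Bernstein's inequality applies to each of three subsums of independent terms.

If $Y_N-Y_1>b^{85}$, put $\hat g_k=\hat g_{k-1}+b^{-13}\operatorname{sign}X$. In this case $|I|\ge b^{85}/(2K)$. When $|\theta|\ge b^{-13}/2$, Lemma 4 gives $\operatorname{sign}(\theta)\Psi_I(\theta)\ge cb^{60}$. Then $X$ has the sign of $\theta$, and (9) follows. When $|\theta|<b^{-13}/2$, (9) holds whatever the sign of $X$.

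If $Y_N-Y_1\le b^{85}$, apply the function $F_0$ of (3) to the stretch means of the $Y_t$. Let $\hat g_k$ be $\hat g_{k-1}$ plus a median of these values. In this case $|I|\le2b^{85}$, so more than half of the stretches contain no jump. Each of them gives $\theta+o(b^{-13})$, and (9) follows again.

There are at most $n$ windows. Step 3 of the tracking estimate now gives $\hat p=p$ with probability $1-O(n^{-2})$. ∎

## 5. Some Consequences

Under (iv) we have $cn^\epsilon\le A\le n$, $1/h\le Cn$ and $h\to0$. If $\rho(\log n)^2$ exceeds a large constant, the bound in Theorem 1 is at most $Cn\exp(-cn^{\epsilon/2})$. This is summable even after multiplication by $n^2$, and $|\hat p-p|\le n$. If $\rho(\log n)^2$ is below a small constant, Theorem 2(a) applies for large $n$, because $Q\le n$. This gives the threshold stated in the introduction.

**COROLLARY.** *Under (i)–(iv) there are constants $0<c<C$, depending only on $\beta,\gamma,K$, with the following properties.*

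*(a) If $\rho\ge C(\log n)^{-2}$, the tracking estimate equals $p$ for all large $n$ almost surely, and $\sup E(\hat p-p)^2\to0$.*

*(b) If the magnitudes are equal and $\rho\le c(\log n)^{-2}$, then $\liminf\mathcal R\ge1/4$.*

The results compare as follows.

| Magnitudes | Order of $\rho$ | Status for exact counting |
|---|---|---|
| Unknown | $\log(n/m)$ | necessary (Remark 3) |
| Known, any list satisfying (iii) | $(\log n)^{-2}$ | sufficient (Theorem 1) |
| Known and equal | $(\log n)^{-2}$ | necessary and sufficient (Theorems 1, 2) |
| Known, almost every nondegenerate i.i.d. list | $n^{-c_*}$ | sufficient (Theorem 3) |

We draw three conclusions.

(1) Types (VII) and (VIII) have different thresholds. When $n/m$ grows like a power of $n$, knowing the magnitudes lowers the required $\rho$ by a factor of order at least $(\log n)^3$.

(2) With no restriction on the spacing ($m=1$), the critical size of equal jumps is of order $\sigma/\log n$. Above a constant multiple of this size, the count is exact even if a fixed fraction of all design points carry a jump.

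(3) The threshold for equal magnitudes is determined only up to a constant factor, and the exponent $c_*$ is not claimed to be optimal. The estimates use Gaussian errors of known variance. The sharp constant, the best exponent and the case of an unknown error law are not settled here.

## References

[1] Qiu, P., Asano, C. and Li, X.: *Estimation of jump regression function*, Bull. Inform. Cybernet. **24**, (1991), 197–212.

[2] Qiu, P.: *Estimation of a kind of jump regression functions*, Systems Sci. Math. Sci. **4**, (1991), 1–13.

[3] Xia, Z. and Qiu, P.: *Jump information criterion for statistical inference in estimating discontinuous curves*, Biometrika **102**, (2015), 397–408.

[4] Wu, W. and Zhou, Z.: *Multiscale jump testing and estimation under complex temporal dynamics*, arXiv:1909.06307.

[5] Frick, K., Munk, A. and Sieling, H.: *Multiscale change point inference*, J. Roy. Statist. Soc. B **76**, (2014), 495–580.

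[6] Wang, D., Yu, Y. and Rinaldo, A.: *Univariate mean change point detection: penalization, CUSUM and optimality*, Electron. J. Statist. **14**, (2020), 1917–1961.

[7] Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P.: *Optimal change-point detection and localization*, Ann. Statist. **51**, (2023), 1586–1610.

[8] Müller, H.-G. and Stadtmüller, U.: *Discontinuous versus smooth regression*, Ann. Statist. **27**, (1999), 299–337.

[9] Neuman, K. C. et al.: *Statistical determination of the step size of molecular motors*, J. Phys. Condens. Matter **17**, (2005), S3811–S3820.

[10] Kendall, D. G.: *Hunting quanta*, Philos. Trans. Roy. Soc. London A **276**, (1974), 231–266.

[11] Little, M. A. et al.: *Steps and bumps: precision extraction of discrete states of molecular machines*, Biophys. J. **101**, (2011), 477–485.

[12] Fanuel, M. and Tyagi, H.: *Denoising modulo samples: k-NN regression and tightness of SDP relaxation*, arXiv:2009.04850.

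[13] Lepski, O., Nemirovski, A. and Spokoiny, V.: *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields **113**, (1999), 221–253.

[14] Cai, T. T. and Low, M. G.: *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional*, Ann. Statist. **39**, (2011), 1012–1041.

[15] Gray, R. M. and Stockham, T. G.: *Dithered quantizers*, IEEE Trans. Inform. Theory **39**, (1993), 805–812.

[16] Hoeffding, W.: *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58**, (1963), 13–30.
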